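# PAC Contextual Bandits with a Limited Menu of Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

General PAC bounds for agnostic contextual bandits are tight only up to a factor $\log|\Pi|$, which for personalized policies is as large as the number of contexts. We determine the sample complexity of a basic family of problems where this factor is decisive. There are $m$ contexts and $K$ actions, and a policy may personalize freely but must take all its actions from one admissible menu. For uniform contexts and every family of menus of bounded size, the minimax sample complexity is given, up to logarithms, by a covering-design number. If any $s\ge2$ actions form a menu, it is $(m+Km^{1-1/s})/\epsilon^2$. If the learner may enlarge the menu by a polylogarithmic factor, it falls to $s(K+m)/\epsilon^2$. The algorithm attaining this rate also attains the optimal regret $\sqrt{s(K+m)T}$ up to logarithms. It needs no offline data and no structure in the rewards, and it extends to combinations of $s$ policies from any finite class. The transition is sharp: nearly linearly many samples give the greedy approximation ratio, and any better ratio requires $\Omega(K\sqrt m/s)$.

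## 1 Introduction

A stochastic contextual bandit consists of a set $\mathcal C$ of $m$ contexts, a distribution $\nu$ on $\mathcal C$, a set $\mathcal A$ of $K$ actions, and an unknown function $r:\mathcal C\times\mathcal A\to[0,1]$. In each round the learner sees $c_t\sim\nu$, plays $a_t$, and gets a reward in $[0,1]$, drawn independently from a distribution with mean $r(c_t,a_t)$. A policy $\pi:\mathcal C\to\mathcal A$ has value $V(\pi)=\mathbb E_{c\sim\nu}\,r(c,\pi(c))$. The learner must find a policy whose value is within $\epsilon$ of the best in a class $\Pi$. The setting is agnostic, so $r$ is arbitrary.

Li, Ratliff, Nassif, Jamieson and Jain [1] describe the cost of this task by an experimental-design quantity $\rho_\Pi$. At constant confidence their upper and lower bounds differ by a factor $\log|\Pi|$. The gap can be closed for the constant policies, which need $K/\epsilon^2$ rounds, and for the class of all policies, which needs about $Km/\epsilon^2$.

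We study the classes in between. A firm may test thousands of offers but maintain only a few, and then give each customer segment the best of those few. This is known as coarse personalization [2]. Already for menus of two actions, $\rho_\Pi$ is of order $K/\epsilon^2$ and $\log_2|\Pi|\ge m$. The general theory therefore leaves open the whole range from $K/\epsilon^2$ to $Km/\epsilon^2$.

The answer depends on a feature that $\rho_\Pi$ does not record: which actions are tried *in the same context*. It also depends on whether the size of the menu must be respected exactly. For fixed $s\ge2$, uniform contexts and small $\epsilon$, the optimal rates are as follows, up to logarithms.

| Benchmark | Actions used by the output | Rounds $\times\,\epsilon^2$ |
|---|---|---|
| Best single action | 1 | $K$ (classical) |
| Best menu of $s$ actions | $s$ | $m+Km^{1-1/s}$ (Corollary 3) |
| Best menu of $s$ actions | $s\cdot\mathrm{polylog}$ | $s(K+m)$ (Theorem 4) |
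| Best policy | any number | $Km$ (see [1]) |

### 1.1 Related work

**PAC bounds for general classes.** The bound $K\log|\Pi|/\epsilon^2$ is classical [3], and [1] replaces $K/\epsilon^2$ by $\rho_\Pi$. In linear and combinatorial bandits, Katz-Samuels et al. [4] replace the union bound by a Gaussian width. For menus of $s\ge2$ actions, all these bounds are of order at least $Km/\epsilon^2$ in the worst case. Chen et al. [5] characterize convex decision problems up to a polynomial gap. Erez et al. [6] improve the dependence on $K$ when rewards are sparse.

**Estimating values before learning policies.** An optimal value can be cheaper to estimate than an optimal policy is to learn [7]. Maiti, Xu and Jamieson [8] use this to beat the Gaussian width polynomially in a linear bandit whose arm set is a union of orthogonal balls. Our first algorithm follows their plan of selecting a region by its value and then learning inside it. Here the regions overlap and the learner cannot choose its contexts, which is where the covering number comes from. Our estimator is a multilevel Monte Carlo estimator [9]. Exponents of the form $1-1/s$ also occur in sample-based property testing [10].

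**Structure shared across contexts.** The closest earlier work is that of Lee et al. [11]. They assume that the contexts fall into $s$ hidden groups with identical rewards. They prove a tight PAC bound $\tilde\Theta(s(K+m)/\epsilon^2)$ and a regret bound $\tilde O(\sqrt{s^3(K+m)T})$. Our second algorithm borrows their idea of probing random pairs at several precisions and then trying a promising action in every context. We remove their assumption on the rewards and reduce $s^3$ to $s$. Azizi et al. [12] use submodular maximization for a sequence of bandit tasks with few optimal arms.

**Maximum coverage.** The value of a menu is a submodular function. The greedy ratio is due to Nemhauser, Wolsey and Fisher [13], and thresholded greedy selection appears in [14]. The ratio $1-1/e$ is a known barrier for polynomial time [15] and for streaming [16]. Those lower bounds hide a partition among random-like sets, and so does our Theorem 6. Our barrier concerns samples and allows unlimited time and memory.

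### 1.2 Contributions

1. For every family of menus of bounded size, we prove upper and lower bounds that match up to logarithms of $K$, $m$ and $1/\epsilon$ (Theorems 1 and 2). The lower bound holds for all adaptive algorithms.
2. For any finite class $\Phi$, we compete with all policies that follow one of $s$ members of $\Phi$ in each context. This takes $\tilde O(s(K\log|\Phi|+m)/\epsilon^2)$ rounds and $\tilde O(s)$ argmax oracle calls (Theorem 4). A variant adapts to the instance without being given $s$ (Theorem 5).
3. We find the exact approximation ratio at which the sample complexity stops being nearly linear in $K+m$ (Theorem 6).

## 2 Problem statement and main results

**Definition 1.** An algorithm is *$(\epsilon,\delta)$-PAC for $\Pi$ in $n$ rounds* if, on every instance, with probability at least $1-\delta$ it stops within $n$ rounds and returns $\hat\pi$ with $V(\hat\pi)\ge\max_{\pi\in\Pi}V(\pi)-\epsilon$. It is *proper* if $\hat\pi\in\Pi$, as required in [1].

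Our lower bounds are stated for $\delta=1/3$. By Markov's inequality they also bound the worst-case expected stopping time for $\delta\le1/6$, up to a factor 6. We write $C,C'$ for positive absolute constants. The notation $\tilde O$ hides powers of the logarithms of $K$, $m$, $1/\delta$ and the inverse accuracy, and powers of $\log\log|\Phi|$. It never hides $\log|\Pi|$ or $\log|\Phi|$.

**Definition 2 (Menu class).** Let $\mathcal S$ be a family of subsets of $\mathcal A$, called menus. The class $\Pi_{\mathcal S}$ consists of all policies whose range lies in some menu.

Without loss of generality, no menu contains another and every action lies in a menu. Let $s$ be the largest size of a menu, so that $|\mathcal S|\le K^s$. The central quantity is the covering number
$$
b(\mathcal S):=\min\big\{b:\ \text{there are $m$ subsets of }\mathcal A\text{ of size at most }b\text{ such that every menu lies in one of them}\big\}.
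$$

**Theorem 1 (Lower bound).** Let $\nu$ be uniform, $s\ge2$ and $\epsilon\le2^{-s-3}$. If a proper algorithm is $(\epsilon,1/3)$-PAC for $\Pi_{\mathcal S}$ in $n$ rounds, then
$$
n\ \ge\ \frac{1}{C\,8^s\log(2K)\log(2m)}\cdot\frac{m\,b(\mathcal S)}{\epsilon^2}.
$$
This holds even if the rewards are Bernoulli with means within $2^{s+1}\epsilon$ of $1/2$.

The matching upper bound adapts to the gaps. The value of a menu is $F(S)=\mathbb E_c\max_{a\in S}r(c,a)$. Let $\mathcal S_\Delta$ be the family of menus whose value is within $\Delta$ of the best.

**Theorem 2 (Upper bound).** Let $\nu$ be uniform. With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-optimal member of $\Pi_{\mathcal S}$ within
$$
\tilde O\Big(s\max_{\Delta\in[\epsilon,1]}\frac{m\,b(\mathcal S_\Delta)}{\Delta^2}\Big)\ \le\ \tilde O\Big(s\cdot\frac{m\,b(\mathcal S)}{\epsilon^2}\Big)
$$
rounds.

### 2.1 All menus of a given size

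Let $\Pi_s$ be the class of policies that use at most $s$ actions, and let $V_s^*$ be its optimal value.

**Corollary 3.** Let $\nu$ be uniform and $2\le s\le\min(K,m)/4$. Put $k=\min\{s,\lceil\sqrt{\log_2m}\rceil\}$ and let $\epsilon\le2^{-k-6}/s$. The minimax number of rounds for proper $(\epsilon,1/3)$-PAC learning of $\Pi_s$ is
$$
\frac{m+Km^{1-1/s}}{\epsilon^2},
$$
up to logarithms and a factor $2^{O(k)}$. This factor is constant for fixed $s$ and is $m^{o(1)}$ for every $s$.

For example, when $K=m$, finding the best policy with two actions takes $\tilde\Theta(m^{3/2}/\epsilon^2)$ rounds.

### 2.2 Slightly larger menus and general policy classes

Fix any finite class $\Phi$ of base policies. A map $\sigma:\mathcal C\to\Phi$ defines the *splice* $\pi_\sigma$, which follows the policy $\sigma(c)$ in context $c$. For $s\le m$, let $\Phi^{[s]}$ be the class of splices that use at most $s$ base policies. If $\Phi$ consists of the constant policies, then $\Phi^{[s]}=\Pi_s$.

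An *argmax oracle* takes a list of pairs $(c,a)$ and returns a member of $\Phi$ that agrees with as many of them as possible. Put
$$
D:=K\ln(2|\Phi|)+m.
$$

**Theorem 4 (Splices).** Let $\nu$ be arbitrary and unknown. There is an algorithm that is $(\epsilon,\delta)$-PAC for $\Phi^{[s]}$ in $\tilde O(sD/\epsilon^2)$ rounds. It makes $\tilde O(s)$ oracle calls and returns a splice of $\tilde O(s)$ base policies.

For $T\ge sD$, run it with $\epsilon=\sqrt{sD/T}$ and $\delta=1/T$, and play its output after it stops. Its expected regret against $\Phi^{[s]}$ over $T$ rounds is then $\tilde O(\sqrt{sDT})$.

The generic bound $K\log|\Phi^{[s]}|$ charges at least $K$ for each context, and Theorem 4 charges $s$. For menus with $2\le s\le\min(K,m)$, both of its rates are optimal up to logarithms, whatever the algorithm may output. Indeed, the problem contains the unconstrained problem with $s$ contexts and $K$ actions, and the one with $m$ contexts and $s$ actions. The standard lower bounds for these give $\Omega(s(K+m)/\epsilon^2)$ and $\Omega(\sqrt{s(K+m)T})$; see [1, 11].

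The size $s$ can be replaced by a measure of how evenly the comparator uses its base policies.

**Theorem 5 (Adaptive version).** Let $\nu$ be arbitrary and unknown, and let $\lambda\in(0,1)$. There is an algorithm that, with probability at least $1-\delta$, stops within $\tilde O(D/\lambda^2)$ rounds and returns $\hat\pi$ with
$$
V(\hat\pi)\ \ge\ \max_{\sigma:\mathcal C\to\Phi}\Big\{V(\pi_\sigma)-\lambda\sum_{\phi\in\Phi}\sqrt{\nu(\sigma=\phi)}\Big\}.
$$

With constant base policies and $n$ rounds, the loss against *every* policy $\pi$ is thus $\tilde O(\sqrt{(K+m)/n})\sum_a\sqrt{\nu(\pi=a)}$. The sum is at most $\sqrt{\min(K,m)}$, so this never exceeds the unconstrained minimax rate by more than logarithms.

### 2.3 Inefficiency of small menus

The enlargement in Theorem 4 is necessary, and the trade-off between size and value can be located exactly.

**Theorem 6 (Threshold).** Let $\nu$ be uniform, $2\le s\le K$, $1\le t\le K$ and $\eta\in(0,1)$. Put $\alpha=1-(1-1/s)^t$.

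1. With probability at least $1-\delta$, a polynomial-time algorithm returns $\hat\pi\in\Pi_t$ with $V(\hat\pi)\ge\alpha V_s^*-\eta$ within $\tilde O((K+m)t^5/\eta^4)$ rounds.
2. Let $K\ge10st$ and $m\ge\eta^{-2}t\ln K$. Suppose that on every instance with $V_s^*=1$, an algorithm returns $\hat\pi\in\Pi_t$ with $V(\hat\pi)\ge\alpha+\eta$ with probability at least $2/3$. Then it needs more than $K\sqrt m/(20s)$ rounds, even if rewards are noiseless.

For $t=s$, the threshold $\alpha$ tends to $1-1/e$ as $s$ grows.

### 2.4 Comparison to the design complexity

When $r$ is constant, the quantity of [1] is
$$
\rho_{\Pi,\epsilon}=\frac1{\epsilon^2}\min_p\max_{\pi\in\Pi}\mathbb E_c\Big[\Big(\frac1{p_{c,\pi(c)}}+\frac1{p_{c,\pi_*(c)}}\Big)\mathbf 1\{\pi(c)\ne\pi_*(c)\}\Big],
$$
where each $p_c$ is a distribution on $\mathcal A$. For every menu class it lies between $K/\epsilon^2$ and $2K/\epsilon^2$. The upper bound follows from uniform $p$, and the lower bound from averaging over the constant policies.

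So $\rho$ does not distinguish $K/2$ disjoint pairs of actions from all pairs. Neither does $\log|\Pi|$, which is $\Theta(m+\log K)$ for both. Yet their sample complexities are $\tilde\Theta((m+K)/\epsilon^2)$ and $\tilde\Theta((m+K\sqrt m)/\epsilon^2)$.

## 3 Optimal algorithms for limited menus

Our algorithms assign a list of pulls to each context and perform them as that context arrives. The Chernoff bound gives the following fact.

**Waiting bound.** Suppose each of at most $m$ contexts has probability at least $p$ and needs at most $h$ pulls. Then all pulls are completed within $\lceil8h/p\rceil$ rounds, except with probability $me^{-h}$.

### 3.1 An elimination algorithm over menus

To evaluate a menu, it suffices to examine it roughly in many contexts and precisely in a few. A covering lets us do this for all menus while spreading the work evenly over the contexts.

**Lemma 7.** Let $\nu$ be uniform, $\mathcal S'\subseteq\mathcal S$ and $\gamma\in(0,1)$. With probability at least $1-\delta$, one can estimate $F(S)$ to within $\gamma$ for all $S\in\mathcal S'$ in $\tilde O(s\,m\,b(\mathcal S')/\gamma^2)$ rounds.

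*Proof.* Identify $\mathcal C$ with $\mathbb Z_m$, and let $(B_i)_{i\in\mathbb Z_m}$ be an optimal covering of $\mathcal S'$. Set
$$
J=\Big\lceil\log_2\frac{2\ln(2s)}{\gamma^2}\Big\rceil,\qquad Q=\frac{C(J+1)\ln(2s)\ln(4m|\mathcal S|/\delta)}{\gamma^2},\qquad n_j=\lceil Q2^{-j}\rceil.
$$
For each level $j=0,\dots,J$, perform $n_j$ independent trials. A trial draws a uniform shift $u\in\mathbb Z_m$. For every $i$, it pulls each action of $B_i$ exactly $2^j$ times in context $i+u$. Each context is assigned at most $2(J+1)Q\,b(\mathcal S')$ pulls in total, so the waiting bound gives the number of rounds.

Fix $S\subseteq B_i$ and a trial at level $j$. Its context $c=i+u$ is uniform. For $l\le j$, let $Y_l$ be the maximum over $a\in S$ of the mean of the first $2^l$ rewards of $a$ there. Put $Z_0=Y_0$, and $Z_j=Y_j-Y_{j-1}$ for $j\ge1$. The estimate $\hat F(S)$ is the sum over $j$ of the average of $Z_j$ over the trials at level $j$.

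By Hoeffding's lemma and the maximal inequality, $|Y_l-\max_{a\in S}r(c,a)|$ has mean at most $\sqrt{\ln(2s)/2^{l+1}}$ and sub-Gaussian norm $O(\sqrt{\ln(2s)/2^l})$. The expectations of the $Z_j$ telescope, so the bias of $\hat F(S)$ is at most $\gamma/2$. By independence, $\hat F(S)$ is sub-Gaussian about its mean with variance proxy at most
$$
C'\sum_j\frac{\ln(2s)}{2^jn_j}\le\frac{C'(J+1)\ln(2s)}{Q}.
$$
A union bound over $\mathcal S'$ completes the proof when $C$ is large enough. ∎

> **Algorithm 1 (Menu elimination).** Initially all menus are active.
>
> 1. For $i=1,\dots,\lceil\log_2(2/\epsilon)\rceil$, estimate the values of the active menus to within $2^{-i}/4$ by Lemma 7. Discard those whose estimate is more than $2^{-i}/2$ below the largest.
> 2. Take any remaining menu $S$. Estimate $r(c,a)$ to within $\epsilon/4$ for all $c\in\mathcal C$ and $a\in S$.
> 3. Return the policy that plays the empirically best action of $S$ in each context.

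*Proof of Theorem 2.* Divide $\delta$ equally among the stages, and suppose all estimates are accurate. An optimal menu is never discarded, and the survivors of stage $i$ lie in $\mathcal S_{2^{-i}}$. Stage $i$ therefore takes $\tilde O(sm\,b(\mathcal S_\Delta)/\Delta^2)$ rounds, where $\Delta=\max\{2^{1-i},\epsilon\}$.

The final menu lies in $\mathcal S_{\epsilon/2}$, and Step 3 loses at most another $\epsilon/2$. Step 2 takes $\tilde O(m|S|/\epsilon^2)$ rounds, and $|S|\le b(\mathcal S_\epsilon)$. ∎

**Remark.** A learner who can choose its contexts, as in [17], can use the single block $\mathcal A$ in Lemma 7. It then learns every menu class properly with $\tilde O(s(K+m)/\epsilon^2)$ samples. By Corollary 3, choosing contexts gives a polynomial saving even though they already arrive uniformly.

### 3.2 An oracle-efficient algorithm for splices

The second algorithm never compares two candidates with each other. It compares each candidate with the best action found so far in each context.

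We describe it on a set $U$ of $m'$ contexts that is *balanced*, meaning $\nu_c\le8\nu_{c'}$ for all $c,c'\in U$. Put $w=\nu(U)$ and $\mu=\nu(\cdot\mid U)$, so that $1/(8m')\le\mu_c\le8/m'$. Let
$$
\Lambda=C\ln\frac{2Km\ln(4|\Phi|)}{\epsilon\delta}
$$
for a large constant $C$, with $\lambda$ or $\eta$ in place of $\epsilon$ where appropriate.

Each context holds an incumbent action $\hat\pi(c)$ and a lower estimate $v_c$ of its reward. Initially $\hat\pi$ is a fixed member of $\Phi$ and $v_c=0$. A context with no pending pull plays its incumbent. There are two operations.

- A **probe** of $(c,a)$ at scale $\Delta$ pulls $a$ in context $c$ up to $T_\Delta=\lceil32\Lambda/\Delta^2\rceil$ times. Let $\bar r_l$ be the mean of the first $l$ rewards. The probe stops and returns $y=0$ as soon as $\bar r_l+\sqrt{\Lambda/(2l)}<v_c$. If this never happens, it returns $y=\bar r_{T_\Delta}-\Delta/8$.
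- A **broadcast** of $\phi$ probes $(c,\phi(c))$ for every $c\in U$. Wherever $y>v_c$, it sets $v_c=y$ and $\hat\pi(c)=\phi(c)$.

> **Algorithm 2 (Pilot and broadcast).** The input is a number of phases $I$ and positive thresholds $\theta_{ij}$ with $\theta_{ij}2^{-j}\le2^{1-i}$.
>
> For each phase $i=1,\dots,I$ and each $j=1,\dots,i+1$, make the following *pass* at scale $\Delta=2^{-j}$.
>
> 1. Set $g=2^{-i}$, $\theta=\theta_{ij}$, $L=4096(i+1)$, $B=\lceil64g/(\theta\Delta)\rceil$ and $M=\lceil12(L\ln(2|\Phi|)+\Lambda)/\theta\rceil$.
> 2. Draw $KM$ independent uniform *pilot* pairs from $U\times\mathcal A$ and probe each one. A pilot pair is a *hit* for as long as its result satisfies $y\ge v_c+3\Delta/4$.
> 3. Repeat at most $B$ times: call the oracle on the current hits to get $\phi$. If $\phi$ agrees with fewer than $\theta M/2$ hits, end the pass. Otherwise broadcast $\phi$.

Each pass either gains value or certifies that no base policy can improve many contexts. Write $\bar v=\mathbb E_{c\sim\mu}v_c$.

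**Lemma 8 (One pass).** For the threshold schedules used below, with probability at least $1-\delta/2$, every pass on every balanced set used has the following properties.

(a) Throughout the pass, $v_c\le r(c,\hat\pi(c))$ for all $c$.

(b) If it makes $B$ broadcasts, it increases $\bar v$ by at least $g$.

(c) Otherwise, from its end onward, every $\Psi\subseteq\Phi$ satisfies
$$
\mu\{c:\ r(c,\phi(c))\ge v_c+\Delta\text{ for some }\phi\in\Psi\}\le8\theta\,(|\Psi|+B/L).
$$

(d) It lasts $\tilde O(D/(w\theta\Delta^2))$ rounds. The sum of $(v_{c_t}-r(c_t,a_t))_+$ over its rounds with $c_t\in U$ is $\tilde O(D/(\theta\Delta))$.

The proof is in Appendix B. For a splice $\pi_\sigma$, put $q_\phi=\mu(\sigma=\phi)$. Define its *gap* as $\mathbb E_\mu\, r(c,\pi_\sigma(c))-\bar v$. The gap never increases.

**Lemma 9 (One phase).** On the event of Lemma 8, either phase $i$ increases $\bar v$ by at least $2^{-i}$, or at its end every splice has gap at most
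$$
\tfrac34\,2^{-i}+P_i,\qquad P_i:=\sum_{j=1}^{i+1}2^{-j}\sum_\phi\min\{q_\phi,8\theta_{ij}\}.
$$

*Proof.* By (b), we may assume that (c) holds for every pass of the phase. Let $x_c=r(c,\pi_\sigma(c))-v_c\le1$. Then
$$
x_c\le2^{-i-1}+\sum_{j=1}^{i+1}2^{-j}\,\mathbf 1\{x_c\ge2^{-j}\}.
$$
Apply (c) to $\Psi=\{\phi:q_\phi>8\theta_{ij}\}$, and bound the contribution of every other $\phi$ by $q_\phi$. This gives
$$
\mu(x_c\ge2^{-j})\le\sum_\phi\min\{q_\phi,8\theta_{ij}\}+8\theta_{ij}B/L.
$$
In each pass, $\theta\Delta B\le64g+\theta\Delta\le66g$. So the last terms contribute at most $528(i+1)g/L\le g/4$ to $\mathbb E_\mu x_c$. ∎

### 3.3 Unknown context distributions

Given $\zeta>0$, spend $\lceil Cm\Lambda/\zeta\rceil$ rounds forming the empirical distribution $\hat\nu$. Call $c$ *rare* if $\hat\nu_c<\zeta/m$. By Chernoff bounds, with probability at least $1-\delta/2$, the rare contexts have total mass at most $2\zeta$ and every other $\hat\nu_c$ is within a factor 2 of $\nu_c$.

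Group the contexts that are not rare by $\lfloor\log_2\hat\nu_c\rfloor$. This gives $G=O(\log(m/\zeta))$ balanced sets, each with $\hat w=\hat\nu(U)$ within a factor 2 of $w$. Run Algorithm 2 on all of them concurrently. Rare contexts keep their initial incumbent.

*Proof of Theorem 4.* Take $\zeta=\epsilon/4$. On a group $U$, let $I\ge0$ be the least integer with $2^{-I}\le\epsilon/(4G\hat w)$, and set
$$
\theta_{ij}=\frac{2^{j-i}}{32s(i+1)}.
$$
A splice of $s$ base policies has $P_i\le2^{-i}/4$. Its initial gap is at most 1. By induction, under either alternative of Lemma 9, its gap after phase $i$ is at most $2^{-i}$. By (a), the total loss of $\hat\pi$ is at most $2\zeta+\sum_Uw2^{-I}\le\epsilon$.

Each pass has $B=2048s(i+1)$, which bounds the number of oracle calls and of base policies used. Since $\Delta\ge2^{-i-1}$, part (d) shows that phase $i$ lasts $\tilde O(sD4^i/w)$ rounds. For $1\le i\le I$ we have $2^i\le16Gw/\epsilon$, so every group finishes within $\tilde O(sD/\epsilon^2)$ rounds.

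Let $v^t$ be the vector $v$ before round $t$. The expected regret against $\pi\in\Phi^{[s]}$ equals
$$
\mathbb E\sum_{t\le T}\big(V(\pi)-\mathbb E_\nu v^t\big)+\mathbb E\sum_{t\le T}\big(v^t_{c_t}-r(c_t,a_t)\big).
$$
The failure event contributes $O(\delta T)$, and the initial rounds contribute $\tilde O(m/\epsilon)$.

During its phase $i$, a group adds at most $w2^{1-i}$ per round to the first sum, which is $\tilde O(sD2^i)$ in total. By (d), it adds $\tilde O(sD2^i)$ to the second sum as well. Finished groups and rare contexts together add at most $\epsilon$ per round. The regret is therefore $\tilde O(sD/\epsilon)+\epsilon T+O(\delta T)$. ∎

*Proof of Theorem 5.* Take $\zeta=\lambda/4$. On a group $U$, let $I\ge0$ be the least integer with $\lambda_U:=2^{-I}\le\lambda/(40G\sqrt{\hat w})$, and set $\theta_{ij}=4^j\lambda_U^2$. For $q>0$, splitting the sum at $2^{-j}=\lambda_U\sqrt{8/q}$ gives two geometric series, so
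$$
\sum_j2^{-j}\min\{q,\,8\cdot4^j\lambda_U^2\}\le12\lambda_U\sqrt q.
$$
By Lemma 9 and induction, the gap after phase $i$ is at most $2^{-i}+12\lambda_U\sum_\phi\sqrt{q_\phi}$. Since $\sum_\phi\sqrt{q_\phi}\ge1$ and $wq_\phi\le\nu(\sigma=\phi)$, the group adds at most
$$
13\,w\lambda_U\sum_\phi\sqrt{q_\phi}\ \le\ \frac{\lambda}{2G}\sum_\phi\sqrt{\nu(\sigma=\phi)}
$$
to the loss. Rare contexts add at most $\lambda/2$. By (d), each pass lasts $\tilde O(D/(w\lambda_U^2))=\tilde O(D/\lambda^2)$ rounds. ∎

## 4 Conclusion

For policies with a limited menu, the sample complexity is set by how cheaply the learner can observe the actions of each menu in a common context. A slightly larger menu removes this requirement and makes the costs of contexts and actions additive.

The results have limitations. Theorems 1 and 2 assume uniform contexts and differ by a factor exponential in $s$. The lower bound is minimax near the constant reward function, and we do not claim that the gap-dependent bound is tight at every instance. Algorithm 1 enumerates the menus and needs a good covering. Finally, all the algorithms rely on contexts that recur. It remains open which approximation ratios are attainable with budgets between $K\sqrt m$ and $Km^{1-1/s}$.

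## Appendix A. Proofs for results in Section 2

In the lower bounds we may assume that the algorithm runs for exactly $n$ rounds and always returns a policy of the required form. Its *transcript* consists of its internal randomness and all contexts, actions and rewards.

### A.1 A change of measure

Let the reward law of $(c,a)$ be determined by a variable $x_{c,a}$ with finitely many values. Under $\mathbb P_0$, all these variables are independent. Under $\mathbb P_1$, the rows $x_c=(x_{c,a})_a$ are independent, and each has density $1+f(x_c)$ with respect to its law under $\mathbb P_0$.

**Lemma 10.** Put $\xi_c=\mathbb E_0[f(x_c)\mid\text{transcript}]$ and $W=\sum_c\mathbb E_0\xi_c^2$. The total variation distance between the two laws of the transcript is at most $\sqrt W+4W$.

*Proof.* The likelihood of a transcript factors over the pairs $(c,a)$, so the posterior under $\mathbb P_0$ is a product measure at all times. The likelihood ratio of the transcript is therefore $R=\prod_c(1+\xi_c)$.

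Each $\xi_c$ is the final value of a martingale that starts at 0 and moves only when $c$ arrives. No two of these martingales move in the same round, so they are orthogonal. Hence $\mathbb E_0(\sum_c\xi_c)^2=W$.

We have $1+z\ge e^{z-z^2}$ for $|z|\le1/2$. So if $\sum_c\xi_c^2\le1/4$, then $R\ge1+\sum_c\xi_c-\sum_c\xi_c^2$. Otherwise $(1-R)_+\le1\le4\sum_c\xi_c^2$. In both cases,
$$
(1-R)_+\le\Big|\sum_c\xi_c\Big|+4\sum_c\xi_c^2.
$$
The total variation distance equals $\mathbb E_0(1-R)_+$, which gives the claim. ∎

### A.2 Proof of Theorem 1

The proof extracts a covering from the posterior of a successful learner. Put $\Delta=2^{s+1}\epsilon\in[8\epsilon,1/4]$ and $y=\Delta^2n/m$.

Consider a Bernoulli arm with mean $1/2+\Delta x$, where $x\in\{\pm1\}$ has posterior mean $z$. Code the next reward as $o\in\{\pm1\}$. The value $o$ has probability $(1+2\Delta oz)/2$ and leads to the posterior mean $z'=(z+2\Delta o)/(1+2\Delta oz)$. Thus
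$$
\mathbb E[z'^2]-z^2=\frac{4\Delta^2(1-z^2)^2}{1-4\Delta^2z^2}\le4\Delta^2.\tag{1}
$$

**Step 1: $y\ge1/144$.** Choose an action $a$ in a menu of size at least two. Give it means $1/2+\Delta x_c$ with independent uniform signs $x_c$, and give all other actions mean $1/2$. An optimal policy plays $a$ exactly where $x_c=1$.

By (1), the final posterior mean of $x_c$ has second moment at most $4y$. So the output errs at $c$ with probability at least $1/2-\sqrt y$. An $\epsilon$-optimal output errs on at most $1/8$ of the contexts, so the expected fraction of errors is at most $\frac13+\frac23\cdot\frac18=\frac5{12}$. Hence $\sqrt y\ge1/12$.

**Step 2: few contexts.** Suppose $m<2^{s+3}\ln(20|\mathcal S|)$. Give a uniformly random action mean $1/2+8\epsilon$ in every context, and give all others mean $1/2$. The most frequent action of an $\epsilon$-optimal policy is the special one.

Compare with the instance $r\equiv1/2$ by Pinsker's inequality, and average over the special action. This gives $2/3\le1/K+C\epsilon\sqrt{n/K}$, so $n\ge K/(C'\epsilon^2)$. Since $b(\mathcal S)\le K$, the theorem follows in this case. From now on assume $m\ge2^{s+3}\ln(20|\mathcal S|)$.

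**Step 3: planting a menu.** Let $r(c,a)=1/2+\Delta x_{c,a}$. Under $\mathbb P_0$, the signs $x_{c,a}$ are independent and uniform. For a menu $S$, define $\mathbb P_S$ by the row density $1+f$, where
$$
f(x_c)=-\prod_{a\in S}(-x_{c,a}).
$$
Under $\mathbb P_S$, no row equals $-1$ on all of $S$. Hence $F(S)=1/2+\Delta$.

Any other menu $S'$ omits an element of $S$, so its signs remain independent and uniform. Each row equals $-1$ on all of $S'$ with probability at least $2^{-s}$. By the Chernoff and union bounds, with probability at least $19/20$, every $S'\ne S$ has at least $2^{-s-1}m$ such rows. Then $F(S')\le F(S)-2\epsilon$ for all $S'\ne S$.

Let $\hat S$ be a menu containing the range of the output, chosen by a fixed rule. It follows that $\mathbb P_S(\hat S=S)\ge2/3-1/20$. At most four menus have $\mathbb P_0(\hat S=S)>1/5$; call them exceptional. For every other menu, the two laws of the transcript are at total variation distance more than $0.4$.

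Let $z_{c,a}=\mathbb E_0[x_{c,a}\mid\text{transcript}]$. Lemma 10 now gives, for every menu that is not exceptional,
$$
\sum_c\mathbb E_0\prod_{a\in S}z_{c,a}^2\ \ge\ \frac1{25}.\tag{2}
$$

**Step 4: extracting a covering.** Draw a transcript from $\mathbb P_0$. Form a random set $B_c$ by including each action $a$ independently with probability $z_{c,a}^2$. The left side of (2) equals $\sum_c\mathbb P(S\subseteq B_c)$.

In each round, context $c$ arrives with probability $1/m$, and then only one $z_{c,a}$ changes. By (1),
$$
\mathbb E\,2^{|B_c|}=\mathbb E_0\prod_a(1+z_{c,a}^2)\le\Big(1+\frac{4\Delta^2}m\Big)^n\le2^{6y}.
$$
Put $\beta=6y+\log_2(50m)$. Markov's inequality gives $\mathbb P(|B_c|>\beta)\le1/(50m)$.

Now pick $c$ uniformly and take $B_c$, replacing it by the empty set if its size exceeds $\beta$. By (2), this random set contains any given non-exceptional menu with probability at least $1/(50m)$.

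Let $q=\lceil50\ln(2|\mathcal S|)\rceil$. By a union bound, $mq$ independent copies cover all non-exceptional menus with positive probability. Merge them $q$ at a time, and add the exceptional menus to one of the resulting $m$ sets. Then
$$
b(\mathcal S)\le q\beta+4s\le C\,y\,s\log(2K)\log(2m),
$$
where the last inequality uses Step 1. Substituting $y=4^{s+1}\epsilon^2n/m$ proves the theorem. ∎

### A.3 Proof of Corollary 3

Let $\mathcal S$ consist of all $s$-subsets of $\mathcal A$. A set of size $b$ contains at most a fraction $(b/K)^s$ of them, so $b(\mathcal S)\ge\max\{s,Km^{-1/s}\}$. Conversely, split $\mathcal A$ into $\lfloor m^{1/s}\rfloor$ nearly equal parts and take all unions of at most $s$ parts. This gives $b(\mathcal S)\le s+2sKm^{-1/s}$. Theorems 1 and 2 now settle the case $k=s$.

Suppose $k<s$, so that $m^{1/s}\le m^{1/k}\le2^k$. Estimating every mean gives the upper bound $\tilde O(Km/\epsilon^2)$.

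For the lower bound, reserve $s-k$ actions and give each its own group of $\lfloor m/(2s)\rfloor$ contexts. On such a group, its reserved action pays 1 and all other actions pay 0. Reserved actions pay 0 elsewhere. On the remaining $m'\ge m/2$ contexts and $K'\ge K/2$ actions, place an instance from Theorem 1 for all menus of size $k$ and accuracy $2\epsilon$. Its means are within $\Delta=2^{k+2}\epsilon$ of $1/2$.

A policy that omits a reserved action is suboptimal by at least $1/(4s)-2\Delta>\epsilon$. So an $\epsilon$-optimal member of $\Pi_s$ uses at most $k$ unreserved actions. Restrict it to the $m'$ contexts, and replace any reserved action there by an unreserved action that it uses. The result is $2\epsilon$-optimal for the embedded problem. Theorem 1 gives $n\ge2^{-O(k)}Km/\epsilon^2$, up to logarithms. ∎

### A.4 Proof of Theorem 6

*Part 1.* Put $\gamma=\eta/(5t)$, and use the probes and broadcasts of Section 3.2 at scale $\gamma$ on $U=\mathcal C$. Repeat the following step $t$ times. Probe each action in $\lceil\Lambda/\gamma^2\rceil$ fresh uniform contexts, and broadcast the action with the largest average of $(y-v_c)_+$. At the end, contexts that were never updated take the first action broadcast. The output lies in $\Pi_t$.

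By (3) below and Hoeffding's inequality, each average is within $2\gamma$ of $\mathbb E_c(r(c,a)-v_c)_+$. Summing over an optimal menu shows that this expectation is at least $(V_s^*-\bar v)/s$ for some action. Each step therefore increases $\bar v$ by at least $(V_s^*-\bar v)/s-5\gamma$. After $t$ steps, $V(\hat\pi)\ge\bar v\ge\alpha V_s^*-\eta$.

With high probability, a step assigns $\tilde O(1+K/(m\gamma^2))$ probes to each context. The waiting bound gives the number of rounds.

*Part 2.* Suppose $n\le K\sqrt m/(20s)$. Under $\mathbb P_0$, let the deterministic rewards $x_{c,a}$ be independent Bernoulli variables with mean $1/s$. For a set $S$ of $s$ actions, define $\mathbb P_S$ by making exactly one uniformly chosen action of $S$ pay 1 in each context, independently across contexts. The other actions are unchanged. Under $\mathbb P_S$ we have $V_s^*=1$.

The row density is at most $(1-1/s)^{1-s}\le e$, so $|f|\le2$. Each single entry has the same law under both priors. Hence $\xi_c=0$ unless at least two actions of $S$ are tried in context $c$.

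Let $N_c$ be the number of arrivals of $c$. Averaging over a uniform $S$,
$$
\mathbb E_SW\le4\sum_c\binom s2\frac{\mathbb E\,N_c(N_c-1)}{K(K-1)}\le\frac{2s^2n^2}{K^2m}\le\frac1{200}.
$$
By Lemma 10 and concavity, the average total variation distance is at most $0.1$. Under $\mathbb P_0$, the actions of the output meet a uniform $S$ with probability at most $st/K\le0.1$. So under $\mathbb P_S$ they meet $S$ with probability at most $0.2$, on average over $S$.

The value of a menu of $t$ actions disjoint from $S$ is the mean of $m$ independent Bernoulli variables with mean $\alpha$. All these values are below $\alpha+\eta$, except with probability $K^te^{-2m\eta^2}\le0.1$. The algorithm therefore succeeds with average probability at most $0.3$, a contradiction. ∎

## Appendix B. Proof of Lemma 8

Each bad event below has probability at most $e^{-\Lambda}$ times a polynomial in $K$, $m$, $\ln(2|\Phi|)$, $\Lambda$ and the inverse accuracy. Under both schedules the number of such events is also polynomial. The choice of $\Lambda$ makes their total probability at most $\delta/2$.

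**Probes.** By Hoeffding's inequality, we may assume $|\bar r_l-r(c,a)|\le\sqrt{\Lambda/(2l)}$ at every step of every probe. At $l=T_\Delta$ this radius is at most $\Delta/8$. Therefore
$$
y\le r(c,a),\qquad\text{and}\qquad y\ge r(c,a)-\Delta/4\ \text{ if } r(c,a)\ge v_c\text{ during the probe}.\tag{3}
$$
This proves (a).

**Conditioning.** Fix a pass and condition on the past. For each $l\le B$ and each pair $(c,a)$, draw in advance the rewards that the $l$-th broadcast would see if it probed $(c,a)$. Condition on these as well.

Every sequence of at most $B$ base policies now determines the evolution of $v$, independently of the pilot. There are at most $(2|\Phi|)^B$ such sequences. For a fixed set $E\subseteq U\times\mathcal A$, the number of pilot draws in $E$ is binomial with mean $M|E|/m'$.

**Part (b).** For a sequence $\phi_1,\dots,\phi_B$, let $E$ consist of the pairs $(c,\phi_l(c))$ that satisfy $r(c,\phi_l(c))\ge v_c+3\Delta/4$ just before broadcast $l$. If $|E|<B\theta m'/4$, then $E$ receives at least $B\theta M/2$ draws with probability at most
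$$
e^{-B\theta M/12}\le(2|\Phi|)^{-B}e^{-\Lambda}.
$$
By a union bound, we may assume that this happens for no sequence.

Now consider the actual sequence. Each broadcast policy agrees with at least $\theta M/2$ hits, and these lie in $E$ by (3). After the broadcast, each such pair has $v_c\ge r(c,a)-\Delta/4$, so it is never a hit again. Thus $E$ contains at least $B\theta M/2$ draws, and $|E|\ge B\theta m'/4$.

By (3), each pair in $E$ accounts for a separate increase of some $v_c$ by at least $\Delta/2$. So $\bar v$ increases by at least
$$
\frac{B\theta m'}4\cdot\frac\Delta2\cdot\frac1{8m'}=\frac{B\theta\Delta}{64}\ge g.
$$

**Part (c).** Fix a sequence and a set $\Psi$ of size $k\ge1$. Let $E$ consist of the pairs $(c,\phi(c))$ with $\phi\in\Psi$ that satisfy $r(c,\phi(c))\ge v_c+\Delta$ at the end of the sequence. If $|E|>m'\theta(k+B/L)$, then $E$ receives fewer than $k\theta M/2$ draws with probability at most
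$$
e^{-\theta M(k+B/L)/8}\le(2|\Phi|)^{-k-B}e^{-\Lambda}.
$$
The sum of these probabilities over all sequences, all $k$ and all $\Psi$ is at most $e^{-\Lambda}$. We may assume that this never happens.

For the actual sequence, every pilot draw in $E$ is a hit at the end of the pass, by (3). The pass ended because every base policy agrees with fewer than $\theta M/2$ hits. So $E$ received fewer than $k\theta M/2$ draws, and $|E|\le m'\theta(k+B/L)$. Since $\mu_c\le8/m'$ and $v$ never decreases, (c) follows.

**Part (d).** By Bernstein's inequality, we may assume that the pilot assigns at most $2KM/m'+3\Lambda$ probes to each context. Each broadcast assigns one. Every context of $U$ has probability at least $w/(8m')$. Applying the waiting bound to the pilot and to each broadcast, the pass lasts at most
$$
\frac{CT_\Delta}{w}\,\big(KM+m'\Lambda+m'B\big)
$$
rounds. The inequalities $\Delta\ge g/2$ and $\theta\Delta\le2g$ give $\theta\le4$ and $B\le132/\theta$. So the expression in parentheses is $\tilde O(D/\theta)$, which proves the bound on the duration.

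If a probe continues after $l$ pulls, then $v_c-r(c,a)\le\sqrt{2\Lambda/l}$. One probe therefore adds at most $1+\sqrt{2\Lambda T_\Delta}=O(\Lambda/\Delta)$ to the sum in (d). There are at most $KM+m'B=\tilde O(D/\theta)$ probes. By (a), pulls of an incumbent add nothing. ∎
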